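# Convex Charts, Convex Models and the S-Procedure

Claude

*Autonomous unpublished manuscript*

We characterize, in two settings, the nonconvex programs that come from a convex program by a substitution of the variable. Constraints are given by a closed convex cone with nonempty interior in a Banach space. For a smooth program with compact feasible set, the objective and the active constraints become strongly convex in one system of coordinates, with convex feasible set, if and only if there is a single Fritz John point and a linear matrix inequality is solvable there. The perturbation function then becomes jointly convex for small perturbations. At a nondegenerate solution, the matrix inequality amounts to the local validity of the S-procedure. For continuous data on a Peano continuum, under a uniqueness assumption, we treat all perturbations at once. Such a program is a continuous image of a convex one, in the sense of a convex model defined below, if and only if the S-procedure is valid for strict implications and spurious local minimizers are absent in a uniform sense.

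Keywords: S-procedure, hidden convexity, perturbational duality, change of variables, spurious local minimizers, Hahn-Mazurkiewicz Theorem.

2020 Mathematics Subject Classification: 90C26, 90C30, 90C46.

## 1. Introduction

Let $X$ be a nonempty set, $Y$ a Banach space and $C\subset Y$ a closed convex cone with nonempty interior. With $f:X\to\mathbb R$ and $G:X\to Y$ we associate the perturbation function

$$F(x,y)=\begin{cases} f(x)&\text{if } G(x)\in y-C\\ +\infty&\text{else.}\end{cases}$$

This covers nonlinear, semidefinite and compactly indexed semi-infinite programs. Following Volle and Barro [15], the $S_F$-procedure is called *valid* when

$$F(x,0_Y)\ge 0\quad\text{for all }x\in X \tag{1}$$

implies

$$\exists\lambda\in Y' \text{ such that } F(x,y)+\langle\lambda,y\rangle\ge0,\quad\forall (x,y)\in X\times Y. \tag{2}$$

We use the same terminology for translates and restrictions of $F$.

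Theorem 2.2 of [15] characterizes validity by a weak convexity property of the projection $\mathcal F$ of $\operatorname{epi}F$ on $Y\times\mathbb R$; see also [5], [8]. The variable $x$ has disappeared from this criterion. It is therefore natural to ask when the convexity seen in $\mathcal F$ comes from a convex program that parametrizes the points $x$ themselves. We answer this for two kinds of parametrization, a very strong one (a diffeomorphism) and a very weak one (a continuous surjection).

### 1.1. Notation

We fix $c\in\operatorname{int}C$ and set $W:=Y\times\mathbb R$, $Q:=C\times\mathbb R_+$, $\mathbf e:=(c,1)$ and $H:=(G,f)$, so that $\mathcal F=H(X)+Q$. The preorders defined by $C$ and $Q$ are both written $\le$. The value function is $h(y):=\inf_xF(x,y)$ and the feasible set is $M:=[G\le0_Y]$. For $w=(y_0,r_0)\in W$ we put

$$F_w(x,y):=F(x,y_0+y)-r_0 .$$

Let $C^+$ be the positive dual cone of $C$. The set $\Lambda:=\{\lambda\in C^+:\langle\lambda,c\rangle=1\}$ is convex, bounded and $w^*$-compact. With $g_\lambda:=\langle\lambda,G\rangle$, the set $M$ is defined by the inequalities $g_\lambda\le0$, $\lambda\in\Lambda$. For $x\in M$ we write

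$$\Lambda(x):=\{\lambda\in\Lambda:\ g_\lambda(x)=0\},\qquad \mathcal A(x):=\{f\}\cup\{g_\lambda:\lambda\in\Lambda(x)\}.$$

For smooth data, $x\in M$ is *stationary* if no tangent vector $v$ satisfies $Dq(x)v>0$ for all $q\in\mathcal A(x)$. By separation, this is the Fritz John condition $0\in\operatorname{co}\{Dq(x):q\in\mathcal A(x)\}$. Smooth means $C^\infty$, manifolds have no boundary, and $\succ0$ means positive definite.

A point $x$ is a *weak minimizer* if no $x'$ satisfies $H(x')\in H(x)-\operatorname{int}Q$. The set of weak minimizers is denoted by $P$. It contains the solutions of all the feasible perturbed problems. Local weak minimizers are defined by restricting $x'$ to a neighborhood of $x$.

A *Peano continuum* is a compact, connected, locally connected metric space. In such a space the components of an open set are open and path connected ([14], Chapter VIII).

### 1.2. Main results

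**Definition 1.1.** Let $X$ be a smooth $n$-manifold and let $f,G$ be smooth. A *convex chart* is a diffeomorphism $\varphi$ from an open subset of $\mathbb R^n$ onto a neighborhood of $M$ such that $\varphi^{-1}(M)$ is convex and

$$D^2(q\circ\varphi)(u)\succ0\quad\text{for all }u\in\varphi^{-1}(M),\ q\in\mathcal A(\varphi(u)). \tag{3}$$

For nonempty compact $M$, Theorem 2.2 says that a convex chart exists if and only if there is exactly one stationary point and the matrix inequality (4) is solvable at that point. The number of constraints is unrestricted. No second-order or linear independence condition is needed at the other feasible points. The function $F(\varphi(u),y)$ is then jointly convex for $y$ near $0_Y$.

At a nondegenerate solution, Theorem 3.1 replaces (4) by the local validity of the S-procedure. On $\mathbb R^n$ the chart can be taken polynomial (Corollary 2.3).

A convex chart excludes saddle points. The next notion allows them, needs no smoothness, and involves all perturbations.

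**Definition 1.2.** Let $X$ be a metric space. A *convex model* of $F$ consists of a normed space $U$, a compact convex set $K\subset U\times W$ and a continuous map $\varphi:K\to X$ such that

(a) $H(\varphi(u,w))\le w$ for all $(u,w)\in K$;

(b) every $x\in X$ is the image under $\varphi$ of a point of $K$ of the form $(u,H(x))$.

Thus, for each $y_0$, the map $\varphi$ sends the feasible set of the convex program $\min\{r:(u,y,r)\in K,\ y\le y_0\}$ onto $[G\le y_0]$. It never increases the cost, and every feasible $x$ is reached at its exact cost.

For example, let $H$ be continuous, and let $\psi$ be a continuous map of a compact convex set onto $X$ with $f\circ\psi$ convex and $G\circ\psi$ $C$-convex. The closed convex hull of the graph of $H\circ\psi$ gives a convex model.

**Definition 1.3.** A point $x_0$ *admits uniform descent* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Each $x$ with $\operatorname{dist}(x,x_0)<\delta$ lies in a connected subset of $[H\le H(x)]$, of diameter at most $\varepsilon$, that meets $[H\le H(x)-\delta\mathbf e]$. Otherwise $x_0$ is a *trap*.

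Every local weak minimizer is a trap. Suppose that $X$ is a Peano continuum, that $H$ is continuous, and that

(U) for every boundary point $w$ of $\mathcal F$, the set $[H\le w]$ is a singleton.

Theorem 4.2 then says that a convex model exists if and only if the $S_{F_w}$-procedure is valid for all $w\notin\mathcal F$ and all traps lie in $P$. In that case $U=\mathbb R^2$ suffices. Section 5 shows that strict saddle points of corank one are not traps, and that the traps of a single semialgebraic function are exactly its local minimizers.

These are existence theorems. The charts may be badly conditioned, and the maps constructed in Theorem 4.2 are in general space-filling.

Convexification by a change of variables is a classical subject [12] and is at the origin of invexity [7]. A substitution common to the objective and the constraints is an assumption in the algorithms of [9].

For one function without constraints, global normal forms are known: see [11], and [4] for smooth Polyak-Łojasiewicz functions. We borrow from this line of work the extension of a local chart along a flow, and from constrained Morse theory [13] the use of vector fields adapted to the active constraints. The additional step in Section 2 is a compression that makes all active functions convex simultaneously.

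The closest works to Section 4 that we know are [6], [16] and [17]. In [6], continuously varying solutions of Lagrangian problems yield a convex reformulation. In [16], the absence of spurious local minimizers is related to the continuity of sublevel sets. In [17], it is related to the exactness of a given relaxation through conditions on paths. Our coding of points by sequences of paths follows the idea of the Hahn-Mazurkiewicz Theorem [14].

Three examples delimit the results.

**Example 1.4.** (The S-procedure alone is not enough.) Let $X=[-1,1]$, $Y=\mathbb R$, $C=\mathbb R_+$, $f(x)=-x^2-x$ and $G(x)=x^2$. For $y\ge0$ one has $h(y)=-\hat y-\sqrt{\hat y}$, where $\hat y=\min(y,1)$. Hence $\mathcal F$ is convex, and (U) holds. The point $-3/4$ is a local weak minimizer outside $P$. By Theorem 4.2 there is no convex model. □

**Example 1.5.** (Traps cannot be replaced by local minimizers.) Let $Y=\{0\}$, $X=[0,1]\times[-1,1]$ and

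$$f(s,z)=z+sz^2\left(2+\sin z^{-2}\right),\qquad f(s,0)=0.$$

Decreasing $s$ or $z$ shows that $(0,-1)$ is the only local minimizer.

Let $z_n\downarrow0$ satisfy $\sin z_n^{-2}=-1$, and let $z_n^\pm=z_n+O(z_n^3)$ be the adjacent points where the sine equals $1$. For large $n$ and $s\ge1/2$ one has $f(s,z_n^\pm)>f(1,z_n)$. A connected subset of $[f\le f(1,z_n)]$ through $(1,z_n)$, of diameter at most $1/2$, therefore stays between the lines $z=z_n^\pm$, where $f>0$. Since $f(1,z_n)\to0$, the point $(1,0)$ is a trap. □

**Example 1.6.** (A chart cannot serve for all perturbations.) Let $v_0,v_1,v_2$ be unit vectors of $X=\mathbb R^2$ at mutual angles $2\pi/3$. With $R=10$ put

$$H_i(x)=\log\left(\sqrt{1+|x|^2}-(\tanh R)\langle v_i,x\rangle\right),\qquad f=H_0,\quad G=(H_1,H_2),\quad C=\mathbb R^2_+ .$$

Up to a constant, $H_i$ is $\log\cosh$ of the distance to $p_i=(\sinh R)v_i$ in the hyperboloid model of the hyperbolic plane. Its Riemannian Hessian is positive definite. So there is one stationary point, (4) holds in normal coordinates, and a convex chart exists.

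Write $|x|=\sinh\rho$ and $b=\log4$. All the $H_i(x)$ lie in $[-\rho,\rho]$, and at least two of them are $\ge\rho-b$. Hence, for distinct $i,j,k$,

$$H_i+H_j\ge-b,\qquad H_k\le\max(H_i,H_j)+b .$$

Also $H_i(p_i)\le b-R$ and $H_j(p_i)\le R$.

Suppose that $\varphi$ maps a convex set $\Omega$ onto $X$ and that $F(\varphi(u),y)$ is convex on $\Omega\times\mathbb R^2$. Then each $H_i\circ\varphi$ is convex. Choose $u_i$ with $\varphi(u_i)=p_i$. At the midpoint of $u_i,u_j$ we get $H_i\circ\varphi\le b/2$ and $H_j\circ\varphi\le b/2$, hence $H_k\circ\varphi\le3b/2$. At the centroid, every $H_k\circ\varphi$ is therefore at most $(4b-R)/3<-b/2$, a contradiction. □

## 2. Convex charts via stationary points

In Sections 2 and 3, $X$ is a smooth $n$-manifold, $f$ and $G$ are smooth, and $M$ is nonempty and compact.

The derivatives of $g_\lambda$ at $x$ are jointly continuous in $(\lambda,x)\in\Lambda\times X$, and the set $\{(\lambda,x):x\in M,\ \lambda\in\Lambda(x)\}$ is compact. We use this without further mention.

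Suppose that $x\in M$ and $Dq(x)v>0$ for all $q\in\mathcal A(x)$. A smooth curve leaving $x$ with velocity $-v$ then stays in $M$ for a short time. Indeed, $g_\lambda$ decreases along it for $\lambda$ near $\Lambda(x)$, and the other $g_\lambda$ are uniformly negative near $x$. In particular every minimizer of $f$ on $M$ is stationary.

**Lemma 2.1.** *Assume that $M$ is connected. Let $\varphi$ be a diffeomorphism from an open subset of $\mathbb R^n$ onto a neighborhood of $M$, satisfying* (3). *Then $\varphi$ is a convex chart. Moreover, there are convex open sets $\Omega\supset\varphi^{-1}(M)$ and $V\ni0_Y$ such that $(u,y)\mapsto F(\varphi(u),y)$ is convex on $\Omega\times V$.*

**Proof.** Each point of $K:=\varphi^{-1}(M)$ is the center of an open ball with the following properties, for some $\delta>0$. The function $f\circ\varphi$ is convex on the ball, and each $g_\lambda\circ\varphi$, $\lambda\in\Lambda$, is either convex on it or bounded above by $-\delta$ on it.

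Thus $K$ is closed, connected and locally convex. By the Tietze-Nakajima Theorem (see [2]), such a subset of $\mathbb R^n$ is convex.

Cover $K$ by finitely many of these balls, with a common $\delta$. Let $\Omega$ be a convex open neighborhood of $K$ inside their union. Let $V$ be an open ball about $0_Y$ on which $|\langle\lambda,y\rangle|<\delta$ for all $\lambda\in\Lambda$. The function

$$\chi(u,y):=\max\Big\{0,\ \sup_{\lambda\in\Lambda}\big(g_\lambda(\varphi(u))-\langle\lambda,y\rangle\big)\Big\}$$

is locally convex, hence convex, on $\Omega\times V$. The same holds for $f\circ\varphi$ on $\Omega$. Finally, $F(\varphi(u),y)$ equals $f(\varphi(u))$ on $[\chi\le0]$ and $+\infty$ elsewhere. □

**Theorem 2.2.** *For smooth data with $M$ nonempty and compact, the following statements are equivalent:*

(i) *There is a convex chart.*

(ii) *There is exactly one stationary point $\bar x$ and, in local coordinates at $\bar x$, there is a symmetric bilinear map $\Gamma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that*

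$$D^2q(\bar x)+Dq(\bar x)\,\Gamma\succ0\quad\text{for all }q\in\mathcal A(\bar x). \tag{4}$$

*In this case $F(\varphi(u),y)$ is jointly convex near $\varphi^{-1}(M)\times\{0_Y\}$ for every convex chart $\varphi$.*

The substitution $x=\bar x+u+\frac12\Gamma(u,u)$ shows that (4) is solvable exactly when all $q\in\mathcal A(\bar x)$ have positive definite Hessians at $\bar x$ in some local chart. So the condition does not depend on the coordinates.

**Proof.** Assume (i) and work in the chart. Let $x$ be stationary, and suppose that $x'\in M\setminus\{x\}$ satisfies $f(x')\le f(x)$. On the segment $[x,x']\subset M$, each $q\in\mathcal A(x)$ is at most $q(x)$. Since $D^2q(x)\succ0$, this forces $Dq(x)(x-x')>0$, contrary to stationarity. Hence $x$ is the unique minimizer, and (4) holds with $\Gamma=0$.

Assume (ii). Then $\bar x$ minimizes $f$ on $M$. We proceed in two steps.

*Step 1: reduction to a star-shaped problem.* By (4) and a rescaling, there are coordinates on a ball $|u|\le3$, with $\bar x=0$, in which $f$ has positive definite Hessian throughout the ball and each $g_\lambda$ either has the same property or is negative throughout the ball.

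Let $u\in M$, $0<|u|\le3$ and $q\in\mathcal A(u)$. Then $q$ is strictly convex on the ball and $q(0)\le q(u)$, so $Dq(u)u>0$.

No point of $M\setminus\{\bar x\}$ is stationary. Near each of them there is thus a smooth vector field $\xi$ with

$$Dq(x)\xi(x)>0\quad\text{for } x\in M\setminus\{\bar x\},\ q\in\mathcal A(x). \tag{5}$$

This condition is convex in $\xi$. A partition of unity gives a compactly supported field $\xi$ on $X$ that satisfies (5) everywhere on $M\setminus\{\bar x\}$ and equals $u$ on $|u|\le2$. Let $\Phi_t$ be its flow.

By the observation preceding Lemma 2.1 and the closedness of $M$, one has $\Phi_{-t}(M)\subset M$ for $t\ge0$. On $M\setminus\{|u|<1\}$ the function $Df\,\xi$ has a positive lower bound. Hence every backward orbit in $M$ enters the unit ball.

Define $\Psi:\mathbb R^n\to X$ by $\Psi(u):=\Phi_t(e^{-t}u)$ for large $t$. This does not depend on $t$. The map $\Psi$ is a diffeomorphism onto an open set containing $M$, is the identity on $|u|\le2$, and carries the radial field to $\xi$. We may therefore assume that $X=\mathbb R^n$, that $M$ is star-shaped about $0$, and that for $x\in M$ and $q\in\mathcal A(x)$,

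$$Dq(x)x>0\ \text{ if }x\ne0,\qquad D^2q(x)\succ0\ \text{ if }|x|\le2. \tag{6}$$

*Step 2: compression.* Put $\tilde q(u,t):=q(e^tu)$. Consider the compact family of triples $(u,t,q)$ with

$$1\le|u|\le3/2,\qquad t\ge0,\qquad e^tu\in M,\qquad q\in\mathcal A(e^tu).$$

There are $m,B>0$ such that, on this family, $\tilde q_t\ge m$ and the second derivatives $\tilde q_{uu},\tilde q_{ut},\tilde q_{tt}$ have norm at most $B$. By (6), also $\tilde q_{uu}\succ0$ when $t\le t_0:=\log(4/3)$.

Let $A:=\max\{B/m,\,2B^2/m^2\}$. For large $N$ and $r<r_N:=1/\log N$ define

$$\kappa(r):=\begin{cases}Ne^{-1/r}&\text{if }r>0\\0&\text{if }r\le0,\end{cases}\qquad \tau(r):=-\frac1A\log\big(1-\kappa(r)\big).$$

The function $\tau$ is smooth and nondecreasing, and it tends to $+\infty$ at $r_N$. For $0<r<r_N$,

$$\tau'=\frac{e^{A\tau}-1}{Ar^2},\qquad \tau''=\frac{1-2r}{r^2}\,\tau'+A\tau'^2 .$$

We can thus fix $N$ so large that $r_N<5/8$ and

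$$\tau''\ge A(\tau'+\tau'^2),\qquad \tau'>2B/m\ \text{ whenever }\tau\ge t_0. \tag{7}$$

Set $r(u):=(|u|^2-1)/2$ and $\varphi(u):=e^{\tau(r(u))}u$. This is a diffeomorphism of the ball $[r<r_N]\subset\{|u|<3/2\}$ onto $\mathbb R^n$.

We check (3). For $|u|\le1$ it follows from (6). Let $|u|>1$, $\varphi(u)\in M$, $q\in\mathcal A(\varphi(u))$ and $v\neq0$, and write $a:=\langle u,v\rangle$. Then

$$D^2(q\circ\varphi)(u)(v,v)=\tilde q_{uu}(v,v)+2\tau'a\,\tilde q_{ut}v+\tau'^2a^2\tilde q_{tt}+\tilde q_t\left(\tau''a^2+\tau'|v|^2\right).$$

Since $2B|a||v|\le\frac m2|v|^2+\frac{2B^2}{m}a^2$, the right-hand side is at least

$$\tilde q_{uu}(v,v)+\frac m2\tau'|v|^2+a^2\Big(m\tau''-B\tau'^2-\frac{2B^2}m\tau'\Big).$$

The last term is nonnegative by (7). If $\tau\le t_0$, the first term is positive and the second is nonnegative. If $\tau\ge t_0$, the second term exceeds $B|v|^2\ge|\tilde q_{uu}(v,v)|$.

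Hence (3) holds. As $M$ is connected, Lemma 2.1 gives (i) and the final assertion. □

**Corollary 2.3.** *If $X=\mathbb R^n$ and Theorem 2.2*(ii) *holds, the convex chart can be taken to be the restriction of a polynomial map.*

**Proof.** Approximate $\varphi$ in the $C^2$ norm by a polynomial map on a compact convex neighborhood of $\varphi^{-1}(M)$. A sufficiently close approximation is still an embedding, and the image of the interior of that neighborhood still contains $M$. Its inverse on $M$ is uniformly close to $\varphi^{-1}$. So (3) persists, and Lemma 2.1 applies. □

## 3. The $S_F$-procedure and convex charts

Let $\bar x$ minimize $f$ on $M$. We call $\bar x$ *regular* if $\lambda\mapsto Dg_\lambda(\bar x)$ is injective on the linear span of $\Lambda(\bar x)$. For $C=\mathbb R^p_+$ this is the linear independence of the active gradients.

At a regular minimizer there is a unique $\bar\lambda\in C^+$ such that $\langle\bar\lambda,G(\bar x)\rangle=0$ and $\bar x$ is a critical point of $L:=f+g_{\bar\lambda}$. We call $\bar x$ *nondegenerate* if, in addition, $D^2L(\bar x)$ is nonsingular.

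For $V\subset Y$, let $F^V(x,y):=F(x,y)-f(\bar x)$ if $y\in V$, and $F^V(x,y):=+\infty$ otherwise.

**Theorem 3.1.** *Assume that $[G\le\delta_0c]$ is compact for some $\delta_0>0$ and that $\bar x$ is a nondegenerate minimizer. The following statements are equivalent:*

(i) *There is a convex chart.*

(ii) *$\bar x$ is the only stationary point, and the $S_{F^V}$-procedure is valid for some neighborhood $V$ of $0_Y$.*

**Proof.** Assume (i). Uniqueness of the stationary point comes from Theorem 2.2. Take $\Omega$ and $V$ as in Lemma 2.1. The compact sets $[G\le\delta c]$ decrease to $M$ as $\delta\downarrow0$. After shrinking the ball $V$, we thus have $[G\le y]\subset\varphi(\Omega)$ for all $y\in V$.

By (3), $D^2L(\bar x)\succ0$. Hence, for $x$ near $\bar x$,

$$F(x,y)+\langle\bar\lambda,y\rangle\ge L(x)\ge f(\bar x).$$

The convex function $F(\varphi(u),y)+\langle\bar\lambda,y\rangle$ therefore has a local minimum, and so a global minimum on $\Omega\times V$, at $(\varphi^{-1}(\bar x),0_Y)$. This is (2) for $F^V$.

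Assume (ii). Since (1) holds for $F^V$, there is $\lambda\in Y'$ such that

$$f(x)+\langle\lambda,y\rangle\ge f(\bar x)\quad\text{whenever } y\in V,\ G(x)\le y .$$

Take $x=\bar x$, first with small $y\in C$ and then with $y=tG(\bar x)$ for small $t>0$. This gives $\lambda\in C^+$ and $\langle\lambda,G(\bar x)\rangle=0$.

Taking $y=G(x)-G(\bar x)$ shows that $\bar x$ is a local minimizer of $f+g_\lambda$. Hence $\lambda=\bar\lambda$, and $D^2L(\bar x)\succ0$ by nondegeneracy.

By regularity, for each $\varepsilon>0$ there is $\Gamma$ with

$$D^2g_\mu(\bar x)+Dg_\mu(\bar x)\Gamma=\varepsilon\langle\mu,c\rangle I\quad\text{for all }\mu\in\operatorname{span}\Lambda(\bar x).$$

Then

$$D^2f(\bar x)+Df(\bar x)\Gamma=D^2L(\bar x)-\varepsilon\langle\bar\lambda,c\rangle I .$$

So (4) holds for small $\varepsilon$, and Theorem 2.2 gives (i). □

For ordinary nonlinear programs, a classical rescaling of the constraints (see [1]) reduces the hypothesis to the strong second-order sufficient condition.

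**Corollary 3.2.** *Let $C=\mathbb R^p_+$ and $G=(g_1,\dots,g_p)$, with $M$ nonempty and compact. Assume that there is only one stationary point $\bar x$, that it is regular, and that $D^2L(\bar x)$ is positive definite on $\bigcap_{\bar\lambda_i>0}\ker Dg_i(\bar x)$. Then, for large $\beta$, the equivalent program with constraints $(e^{\beta g_i}-1)/\beta\le0$ has a convex chart.*

**Proof.** The rescaling leaves the feasible set, the stationary points and the multiplier unchanged. It adds $\beta\sum_i\bar\lambda_i\,Dg_i(\bar x)\otimes Dg_i(\bar x)$ to $D^2L(\bar x)$, which becomes positive definite for large $\beta$. The end of the preceding proof gives (4). □

## 4. The $S_F$-procedure and convex models

In this section $X$ is a Peano continuum and $H$ is continuous. Then $\mathcal F=\operatorname{epi}h$ is closed, and $h$ is proper and bounded below.

**Lemma 4.1.** *The set $\mathcal F$ is convex if and only if the $S_{F_w}$-procedure is valid for every $w\notin\mathcal F$.*

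**Proof.** For $w=(y_0,r_0)\notin\mathcal F$ one has $h(y_0)>r_0$, so (1) holds for $F_w$. Relation (2) says that $h$ has a continuous affine minorant equal to $r_0$ at $y_0$. This holds for all such $w$ if and only if $h=h^{**}$, that is, if and only if $h$ is convex. □

**Theorem 4.2.** *Let $X$ be a Peano continuum, let $H$ be continuous, and assume* (U). *The following statements are equivalent:*

(i) *$F$ has a convex model.*

(ii) *The $S_{F_w}$-procedure is valid for every $w\notin\mathcal F$, and every trap belongs to $P$.*

(iii) *$F$ has a convex model with $U=\mathbb R^2$.*

The proof uses the scalarization $\ell(w):=\inf\{t:w\le t\mathbf e\}$ of [10]. It is continuous, sublinear and nondecreasing. Moreover, $\ell(w+t\mathbf e)=\ell(w)+t$, and $\ell(w)\le t$ means $w\le t\mathbf e$. Put

$$|w|:=\max\{\ell(w),\ell(-w)\},\qquad \Delta(w):=-\min_{x\in X}\ell(H(x)-w).$$

The function $\Delta$ is $1$-Lipschitz for the continuous seminorm $|\cdot|$. One has $\mathcal F=[\Delta\ge0]$, the boundary of $\mathcal F$ is $[\Delta=0]$, and $P=[\Delta\circ H=0]$.

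Assumption (U) says exactly that the minimum defining $\Delta(w)$ is always attained at a single point $s(w)$. By compactness $s:W\to X$ is continuous, and

$$H(s(w))\le w-\Delta(w)\mathbf e,\qquad s(H(x))=x\ \text{ for }x\in P. \tag{8}$$

In the next two lemmas we assume (U) and (ii), so that $\mathcal F$ is convex.

**Lemma 4.3.** *For every $w\in W$, the open set $O_w:=\{x:\ell(H(x)-w)<0\}$ is connected.*

**Proof.** Let $O$ be a component of $O_w$. The function $\ell(H(\cdot)-w)$ is negative on $O$ and zero on its boundary. It therefore attains its minimum over $\overline O$ at some $x\in O$. This point is a local weak minimizer, hence a trap. So $x\in P$ and $x=s(H(x))$.

Let $w_t$ run along the segment from $H(x)$ to $w-\Delta(w)\mathbf e$. Since $\Delta(w)>0$, we have $w_t\in\mathcal F$ and $\ell(w_t-w)<0$. By (8), $s(w_t)$ is a path in $O_w$ from $x$ to $s(w)$. Thus every component contains $s(w)$. □

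For $a\in X\setminus P$, set $d_a:=\Delta(H(a))>0$ and $W_a:=\{w:|w-H(a)|<d_a/4\}$. By (8),

$$\ell\big(H(s(w'))-w\big)\le|w'-w|-\Delta(w')<-d_a/4\quad\text{for }w,w'\in W_a. \tag{9}$$

Fix a compact neighborhood $A_a$ of $a$ with $H(A_a)\subset W_a$. It is disjoint from $P$.

The next lemma leads all points of $A_a$ down to one point, using only finitely many paths at each scale.

**Lemma 4.4.** *There are finite sets $\mathcal P_j$ of paths $[0,1]\to X$, numbers $\eta_j>0$ and numbers $c_j\to0$ $(j\ge0)$ with the following property. For every $x\in A_a$ there is a sequence $p_j\in\mathcal P_j$ such that, for all $j$ and $t$,*

$$\begin{gathered}p_0(1)=s(H(a)),\qquad p_{j+1}(1)=p_j(0),\\ \operatorname{dist}(p_j(t),x)\le c_j,\qquad H(p_j(t))\le H(x)-\eta_j\mathbf e .\end{gathered} \tag{10}$$

**Proof.** Choose $\varepsilon_0>0$ such that the closed $\varepsilon_0$-neighborhood $A'$ of $A_a$ misses $P$, and let $\varepsilon_j:=2^{-j}\varepsilon_0$.

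The compact set $A'$ contains no trap. So there are $d_a/2\ge\delta_1\ge\delta_2\ge\dots>0$ such that each $v\in A'$ lies in a connected subset of $[H\le H(v)]$, of diameter at most $\varepsilon_j$, meeting $[H\le H(v)-\delta_j\mathbf e]$.

Put $\eta_j:=\delta_{j+1}/4$. Take $R_0>\operatorname{diam}X$ and $R_j:=4\varepsilon_j$ for $j\ge1$. For $x\in A_a$ define the open sets

$$O_j(x):=\{v:\ \operatorname{dist}(v,x)<R_j,\ \ \ell(H(v)-H(x))<-2\eta_j\}.$$

For each $j\ge0$, cover $X$ by finitely many connected open sets of diameter less than $\varepsilon_j$, on each of which $|H(v)-H(v')|<2\eta_j$. Mark one point in each set, and let $N_j$ be the set of marked points. Let $b_{-1}:=s(H(a))$ and $N_{-1}:=\{b_{-1}\}$.

*Claim.* For $x\in A_a$ and $J\ge1$ there are $b_j\in N_j$, $0\le j<J$, such that $O_j(x)$ contains a path from $b_j$ to $b_{j-1}$.

Start from $x_J:=x$. For $j=J,\dots,1$, choose a connected set $T_j\subset[H\le H(x_j)]$ of diameter at most $\varepsilon_j$ containing $x_j$ and a point $x_{j-1}$ with $H(x_{j-1})\le H(x_j)-\delta_j\mathbf e$. This is possible because $\operatorname{dist}(x_j,x)<\varepsilon_j$, so that $x_j\in A'$. For $j<J$ we obtain

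$$H(x_j)\le H(x)-4\eta_j\mathbf e .$$

Let $B_j$ be a member of the $j$-th cover containing $x_j$, and let $b_j$ be its marked point. For $1\le j<J$, the connected set $B_j\cup T_j\cup B_{j-1}$ lies in $O_j(x)$, which gives the required path.

For $j=0$, both $b_0$ and $b_{-1}$ lie in $O_0(x)$, the latter by (9). This set is connected by Lemma 4.3. The claim is proved.

Now fix $j$ and partition $A_a$ into finitely many sets $E$ of diameter at most $\varepsilon_j$, on each of which $|H(x)-H(x')|\le\eta_j$. Consider each triple $(E,b,b')$, with $b\in N_j$ and $b'\in N_{j-1}$, for which some $O_j(x')$, $x'\in E$, contains a path from $b$ to $b'$. Select one such path, and let $\mathcal P_j$ be the finite set of selected paths.

A path selected for $E$ satisfies the second line of (10) for all $x\in E$, with $c_j:=R_j+\varepsilon_j$. By the claim, each $x\in A_a$ admits arbitrarily long finite sequences satisfying (10). König's Lemma gives an infinite one. □

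**Proof of Theorem 4.2.** The implication (iii)⇒(i) is clear.

Assume (i). The set $\mathcal F$ is the sum of $Q$ and the projection of $K$ on $W$. It is therefore convex, and Lemma 4.1 applies.

Let $x_0\notin P$. There are $a\in X$ and $\theta>0$ with $H(a)\le H(x)-\theta\mathbf e$ for all $x$ near $x_0$. Let $k_x,k_a\in K$ be given by Definition 1.2(b). The path $\gamma(t):=\varphi((1-t)k_x+tk_a)$ starts at $x$ and satisfies

$$H(\gamma(t))\le H(x)-t\theta\mathbf e .$$

Given $\varepsilon>0$, uniform continuity of $\varphi$ yields $t_0>0$, independent of $x$, such that $\operatorname{diam}\gamma([0,t_0])\le\varepsilon$. So $x_0$ is not a trap, and (ii) holds.

Assume (ii). We prove (iii) in three steps.

*Step 1: the convex set.* Cover each of the compact sets $[\Delta\circ H\ge1]$ and $[\frac1{i+1}\le\Delta\circ H\le\frac1i]$, $i\ge1$, by finitely many sets $A_a$ with $a$ in that compact set. This gives an at most countable cover $(A_{a_m})_{m\ge1}$ of $X\setminus P$, with $d_{a_m}\to0$ if it is infinite.

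Apply Lemma 4.4 to $a_m$. Let $Z_m\subset\prod_j\mathcal P_j$ be the set of sequences $z=(p_j^z)$ satisfying (10) for some $x\in A_{a_m}$. The conditions (10) are closed, so $Z_m$ is compact. They determine $x=\lim_jp_j^z(0)=:\sigma(z)$, and $\sigma:Z_m\to A_{a_m}$ is continuous and onto.

A countable product of finite sets embeds in the Cantor set. We may thus regard $Z_m$ as a compact subset of $I_m:=\,]\frac1{m+1},\frac1m[$. Put

$$k_z:=\big(z,z^2,H(\sigma(z))\big),\qquad S:=\Big\{k_z:z\in\bigcup_mZ_m\Big\}\cup\big(\{(0,0)\}\times H(X)\big).$$

The set $S$ is compact, and so is $K:=\overline{\operatorname{co}}\,S\subset\mathbb R^2\times\mathcal F$.

*Step 2: the map.* Fix $m$ and write $a=a_m$. For $z\in Z_m$ and $k=(u_1,u_2,w)\in K$ let

$$\omega_z(k):=u_2-2zu_1+z^2,\qquad\omega(k):=\min_{z\in Z_m}\omega_z(k).$$

The function $\omega$ is continuous. Since $u_2\ge u_1^2$ on $K$, we have $\omega_z(k)\ge(u_1-z)^2$.

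The affine function $\omega_z$ is nonnegative on $S$ and vanishes there only at $k_z$. Every point of $K$ is the barycenter of a probability measure on $S$, so $k_z$ is also its only zero in $K$. By compactness we can choose $r_0>r_1>\dots\to0$ such that, for $z,z'\in Z_m$ and $k\in K$,

(α) $\omega_z(k)\le2r_0$ implies $u_1\in I_m$ and $w\in W_a$;

(β) $\omega_z(k)\le r_j$ implies $|w-H(\sigma(z))|\le\eta_j$;

(γ) $|z-z'|\le2\sqrt{r_j}$ implies $p_j^z=p_j^{z'}$.

Let $K_m:=[\omega\le2r_0]$. For $k\in K_m$ choose $z$ with $\omega_z(k)=\omega(k)$ and set

$$\varphi(k):=\begin{cases}\sigma(z)&\text{if }\omega(k)=0\\[2pt] p_j^z\left(\dfrac{\omega(k)-r_{j+1}}{r_j-r_{j+1}}\right)&\text{if }r_{j+1}\le\omega(k)\le r_j\\[8pt] s\Big(H(a)+\big(\tfrac{\omega(k)}{r_0}-1\big)\big(w-H(a)\big)\Big)&\text{if }r_0\le\omega(k)\le2r_0 .\end{cases}$$

Two admissible choices of $z$ differ by at most $2\sqrt{\omega(k)}$. So the value does not depend on the choice, by (γ). The formulas agree on overlaps by (10).

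The sets $K_m$ are pairwise disjoint by (α). Outside their union we put $\varphi(k):=s(w)$, which agrees with the last formula where $\omega=2r_0$.

*Step 3: verification.* We first check that $H(\varphi(k))\le w$. In the first case above, $k=k_z$ and equality holds. In the second case the inequality follows from (10) and (β). In the third it follows from (α), (9) and the convexity of $W_a$. Outside the $K_m$ it follows from (8), since $w\in\mathcal F$. This proves Definition 1.2(a).

Property (b) holds because $\varphi(k_z)=\sigma(z)$, and $\varphi(0,0,H(x))=x$ for $x\in P$.

It remains to prove continuity. Let $k_i\to k$ in $K_m$, with admissible choices $z_i$. Along a subsequence $z_i\to z$, and $z$ is admissible for $k$. If $\omega(k)>0$, only finitely many indices $j$ are involved, and for these $p_j^{z_i}=p_j^z$ eventually. If $\omega(k)=0$, then $\operatorname{dist}(\varphi(k_i),\sigma(z_i))\to0$ because $c_j\to0$. In both cases $\varphi(k_i)\to\varphi(k)$ along the subsequence. Hence $\varphi$ is continuous on each $K_m$.

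On $K_m$ one has $\Delta(w)<\frac54d_{a_m}$. A point of $K$ with $\Delta(w)>0$ therefore has a neighborhood meeting only finitely many $K_m$, and $\varphi$ is continuous there by pasting on closed sets.

Finally, let $k_i\to k=(u_1,u_2,w)$ with $\Delta(w)=0$. By (a), every cluster point $x$ of $\varphi(k_i)$ satisfies $H(x)\le w$. By (U), $x=\varphi(k)$. The proof is complete. □

## 5. Convex models for smooth and semialgebraic data

We end with two situations in which the traps can be located.

**Proposition 5.1.** *Let $X$ be a compact connected manifold, $C=\mathbb R^p_+$, $c=(1,\dots,1)$, and let $H$ be smooth. Let $\Sigma$ be the unit simplex of $\mathbb R^{p+1}$. Assume that, for every $\nu\in\Sigma$,*

(i) *the function $L_\nu:=\langle\nu,H\rangle$ has a unique global minimizer $x_\nu$;*

(ii) *at each other critical point $x$ of $L_\nu$, the map $DH(x)$ has rank $p$, and $D^2L_\nu(x)(v,v)<0$ for some $v\in\ker DH(x)$.*

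*Then $F$ has a convex model.*

**Proof.** Fix $w$ and let $\nu$ maximize $\nu\mapsto\min_x\langle\nu,H(x)-w\rangle$ on $\Sigma$. By (i) and Danskin's formula, the derivative of this function in any feasible direction is given by the vector $H(x_\nu)-w$. Optimality thus gives

$$\ell(H(x_\nu)-w)=\langle\nu,H(x_\nu)-w\rangle .$$

Since $\ell\ge\langle\nu,\cdot\rangle$, the point $x_\nu$ is the unique minimizer of $\ell(H(\cdot)-w)$, so (U) holds. Moreover $-\Delta(w)=\max_{\nu\in\Sigma}\min_x\langle\nu,H(x)-w\rangle$ is convex in $w$. Hence $\mathcal F$ is convex.

Let $x_0\notin P$. If $x_0$ is critical for no $L_\nu$, there is a coordinate direction along which all components of $H$ decrease at a uniform rate near $x_0$. So $x_0$ is not a trap.

Otherwise (ii) applies, because $x_\nu\in P$. The range of $DH(x_0)$ is $\nu^\perp$, which does not contain $\mathbf e$. Hence the functions $g_i-f$, $i=1,\dots,p$, can be taken as part of a coordinate system at $x_0$.

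In these coordinates, all components of $H$ differ from $L_\nu$ by constants along each line of direction $v$. Near $x_0$ we have $D^2L_\nu(v,v)\le-2\theta$ for some $\theta>0$. For $x$ near $x_0$, choose the sign so that $\pm DL_\nu(x)v\le0$. Then

$$H(x\pm tv)\le H(x)-\theta t^2\mathbf e\quad\text{for } 0\le t\le t_0,$$

with $t_0>0$ independent of $x$. So $x_0$ is not a trap. Lemma 4.1 and Theorem 4.2 conclude the proof. □

**Remark 5.2.** Let $f$ and $G$ be the Rayleigh quotients of two Hermitian matrices on complex projective space. Assume that the matrices have no common eigenvector and that the least eigenvalue of each of their convex combinations is simple.

At an eigenvector for any other eigenvalue, $DH$ has rank one and $D^2L_\nu$ is negative definite on a real plane. This plane meets $\ker DH$ nontrivially, so Proposition 5.1 applies. A convex model therefore exists, although $X$ is not homeomorphic to a convex set.

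The last result needs neither smoothness nor nondegeneracy.

**Proposition 5.3.** *Let $Y=\{0\}$, let $X$ be a compact connected semialgebraic set, and let $f$ be continuous and semialgebraic with a unique global minimizer. Then $F$ has a convex model if and only if $f$ has no other local minimizer on $X$.*

**Proof.** Here $\mathcal F$ is a half-line and (U) holds. By Theorem 4.2 it suffices to show that a point $x_0$ which is not a local minimizer is not a trap.

A continuous semialgebraic function on a compact semialgebraic set becomes, after a homeomorphism, affine on each simplex of a finite simplicial complex ([3], Section 9.4). Homeomorphisms of compact metric spaces preserve traps, so we may assume that $f$ has this form.

Some simplex containing $x_0$ has a vertex $v_0$ with $f(v_0)<f(x_0)$. Let $\theta>0$ be the least positive value of $f(x_0)-f(v)$ over all vertices $v$. Every $x$ close to $x_0$ shares a simplex with $x_0$ and satisfies $|f(x)-f(x_0)|<\theta/2$.

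If $f(x)\ge f(x_0)$, follow the segment from $x$ to $x_0$ and then a fraction $t$ of the segment to $v_0$. If $f(x)<f(x_0)$, the shared simplex has a vertex $v$ with $f(v)\le f(x)-\theta/2$, and we follow a fraction $t$ of the segment from $x$ to $v$.

In both cases $f$ is nonincreasing along the path and drops by at least $t\theta/2$. The diameter of the path is as small as we wish when $t$ and $\operatorname{dist}(x,x_0)$ are small. Hence $x_0$ admits uniform descent. □
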